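# The Critical Momentum of PseuZO: A Sharp Threshold for Averaging Jacobians across Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-zeroth-order algorithm PseuZO multiplies a moving average of Jacobian estimates by the current gradient of the loss. The stored estimates and that gradient come from different examples. The existing convergence theorem avoids this mismatch by letting the momentum $\lambda$ vanish with the target accuracy $\epsilon$. We ask how large a constant momentum can be, and show that the critical value is
$$\lambda^*=\frac{2}{1+\chi},$$
where $\chi$ is the norm of an oblique projection determined by the model and the inputs. Below $\lambda^*$, the unmodified algorithm finds an $\epsilon$-stationary point of a nonconvex objective in $O(\epsilon^{-4})$ steps, independently of the number of parameters. Above $\lambda^*$, it fails at every constant step size and every batch size on a logistic regression with one feature. Among strictly convex losses, exactly two families avoid the underlying instability: quadratic losses and, for scalar outputs, LINEX losses. Finally, a centered variant has no threshold and stores a window whose size does not depend on the batch size. For models with an output bias, the effective dimension in its leading term multiplies only the noise caused by differences between per-example Jacobians.

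## 1 Introduction

Zeroth-order methods [2] train a model with forward passes alone. Since MeZO [3], they have been a practical way to fine-tune language models when backpropagation does not fit in memory. Their cost is governed by an effective dimension $\alpha_1$, the ratio of the Hessian trace to the smoothness constant [3, 4].

Yue, Yang, Xiao and Lin [1] proposed PseuZO for composite objectives
$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\mathbb E_z\,g(h(x;z);z),\tag{1}$$
where $h(x;z)\in\mathbb R^m$ is the model output and $g$ is a known loss. PseuZO estimates the Jacobian of $h$ by forward differences, keeps a moving average $A_t$ of the estimates, and steps along $-A_t^\top e_t$, where $e_t$ is the exact gradient of $g$. Without the average, the update agrees with MeZO up to finite-difference error.

The average is barely present in the available theory. Theorem 8 of [1] requires $\lambda_t\le\epsilon/(16\|A_{t-1}^\top e_t\|+\epsilon)$, so the entire history contributes at most $\epsilon/16$ to the gradient estimate. There is a real obstacle to relaxing this condition. The matrix $A_{t-1}$ was measured on earlier minibatches, whereas $e_t$ belongs to the current one. The resulting bias does not shrink with the step size, the smoothing radius or the inverse batch size.

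In this paper, we determine when this bias is harmless. For a broad class of models, including all models with a trainable output bias, it is a projection of the true gradient. It then leaves every stationary point in place. However, the projection is oblique, and with enough momentum it can turn a minimizer into a repeller.

Our contributions are as follows.

1. We prove a dimension-free $O(\epsilon^{-4})$ rate for every constant momentum $\lambda<\lambda^*$, for both the matrix and the sliding-window versions of PseuZO.
2. We prove that $\lambda^*$ is sharp for every $\chi>1$. The lower bound holds for the stochastic iterates, uniformly over step sizes and time horizons.
3. We classify the losses whose minimizers remain stable at every momentum.
4. We remove the threshold by centering. For models with an output bias, this also improves the leading term $\alpha_1L\sigma^2\epsilon^{-4}$ to $(\alpha_1\sigma_c^2+\sigma^2)L\epsilon^{-4}$, where $\sigma_c$ vanishes when all examples share a Jacobian.

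## 2 Related work

**Zeroth-order optimization.** Rates in terms of the Hessian trace appear in [3, 4, 5], and our matrix smoothness assumption follows [5]. Song et al. [6] find exact step-size limits for full-batch zeroth-order methods with gradient momentum. Those instabilities disappear at small step sizes, and ours does not. GaNsZO [7] uses output differences to choose a step size and does not average Jacobians. Methods that evaluate the same examples at successive iterates can improve the power of $\epsilon$; the bound in [8] does so with a factor $d$.

**Learning with averaged feedback.** Apart from [1], the closest work is that of Xiao et al. [9], who use the data-averaged Jacobian as a feedback matrix, in the spirit of feedback alignment [10]. They note the bias and obtain a descent direction while the gradient dominates it. Our results concern what happens as the gradient tends to zero. Centering the factors of a gradient goes back to Schraudolph [11], and Karakida et al. [12] relate the mean Jacobian to the largest curvatures of wide networks.

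**Stability and stochastic approximation.** The numerical range of a projection [13] and the stability of $PH$ for positive definite $H$ [14] are classical, and we rederive the facts we need. Handling dependent noise by comparison with an earlier iterate is also standard [15]. Stochastic algorithms are known to avoid unstable points as the step size tends to zero [16, 17]. We give a direct finite-time argument for the correlated noise of PseuZO.

## 3 PseuZO with constant momentum

### 3.1 The algorithm and its mean field

Let $J(x;z)\in\mathbb R^{m\times d}$ be the Jacobian of $h$, and let $e(x;z)=\nabla_og(h(x;z);z)$. A bar denotes expectation over $z$. A hat denotes an average over a minibatch.

At step $t$, the algorithm independently draws $\xi_t\sim N(0,I)$ and $n$ i.i.d. examples $z_{t,i}$. It computes
$$\Delta o_{t,i}=\frac{h(x_t+\mu\xi_t;z_{t,i})-h(x_t;z_{t,i})}{\mu},\qquad e_{t,i}=e(x_t;z_{t,i}),$$
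and sets $x_{t+1}=x_t-\eta G_t$, where
$$G_t=\sum_{k=0}^t u_k\,\xi_{t-k}\,\frac1n\sum_{i=1}^n\langle\Delta o_{t-k,i},e_{t,i}\rangle.\tag{2}$$
We allow any weights $u_k\ge0$ with $\sum u_k=1$ and $\sum k^2u_k<\infty$, and call $\lambda=1-u_0\in[0,1)$ the *momentum*. Algorithm 1 of [1] has $u_k=(1-\lambda)\lambda^k$. Algorithm 2 of [1] truncates geometric weights, and we absorb their sum into $\eta$.

If $x$ is held fixed, $\mu\to0$ and $t\to\infty$, the mean of (2) becomes
$$V_\lambda(x)=(1-\lambda)\,\mathbb E[J^\top e]+\lambda\,\bar J^\top\bar e.\tag{3}$$
The first term is $(1-\lambda)\nabla\mathcal F$. The second replaces the mean of a product by the product of the means.

### 3.2 The bias is an oblique projection

**Definition 1.** The *obliqueness* of the model at $x$ is
$$\chi(x)=\max\Big\{1,\ \inf\big\{\|\Pi\|_{\rm op}:\ \Pi J(x;z)^\top=\bar J(x)^\top\text{ for almost every }z\big\}\Big\},$$
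with $\inf\emptyset=\infty$. Put $\chi=\sup_x\chi(x)$ and $\lambda^*=2/(1+\chi)$.

Thus $\chi(x)$ is finite when the average effect of any parameter change can be reproduced, to first order, on all examples at once. It does not involve the loss. Section 4 bounds it for several models.

**Lemma 2.** If $\chi(x)<\infty$, there is a matrix $\Pi$ with $\Pi^2=\Pi$ and $\|\Pi\|_{\rm op}\le\chi(x)$ such that, at $x$,
$$V_\lambda=\big((1-\lambda)I+\lambda\Pi\big)\nabla\mathcal F.\tag{4}$$
Moreover,
$$\langle\nabla\mathcal F,V_\lambda\rangle\ge\Big(1-\lambda\frac{1+\chi(x)}2\Big)\|\nabla\mathcal F\|^2,\qquad\|\nabla\mathcal F\|\le\frac{1+\lambda\chi(x)}{1-\lambda}\|V_\lambda\|.\tag{5}$$
If $\chi(x)=\infty$, there are targets for the squared loss such that $\nabla\mathcal F(x)=0$ but $V_\lambda(x)\ne0$ for all $\lambda>0$.

The proof is in Appendix A.

### 3.3 Convergence and its sharp threshold

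Write $\|v\|_Q^2=v^\top Qv$ and $\Delta=\mathcal F(x_0)-\inf\mathcal F$, which we assume is finite.

**Assumption 3.** The functions $\mathcal F$ and $h(\cdot;z)$ are twice continuously differentiable. There are constants $K,\alpha_1\ge1$ and a matrix $Q\succeq0$ with $\|Q\|_{\rm op}\le L$ and $\operatorname{tr}Q\le\alpha_1L$ such that, for all $x,v,z$,
$$|v^\top\nabla^2\mathcal F(x)v|\le\|v\|_Q^2,\qquad\|J(x;z)v\|\le K\|v\|_Q,\qquad\|\nabla^2h(x;z)[v,v]\|\le K\|v\|_Q^2.$$
The map $\nabla_og(\cdot;z)$ is $K$-Lipschitz and bounded in norm by $K$.

This is stronger than the pointwise trace bound of [1]. The next assumption is needed only for explicit leading constants, and it holds for any model with an output bias.

**Assumption 4.** For all $x$, $\|\bar e(x)\|\le K\|\nabla\mathcal F(x)\|$.

Let $(J,e)$ and $(J',e')$ be evaluated at the same $x$ on two independent examples. With $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, define
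$$\sigma^2=\sup_x\max\{\operatorname{Var}(J^\top e),\operatorname{Var}(J'^\top e)\},\qquad\sigma_c^2=\tfrac12\sup_x\operatorname{Var}\big((J-J')^\top(e-e')\big).$$
We say that a run finds an $\epsilon$-stationary point if
$$\Gamma_T:=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal F(x_t)\|^2\le\epsilon^2.$$
Formal statements and proofs of the following theorems are in Appendices B–D.

**Theorem 5 (Informal).** Let $\lambda<\lambda^*$ and $\nu=1-\lambda/\lambda^*$. Under Assumption 3, PseuZO finds an $\epsilon$-stationary point in $O(\nu^{-2}\epsilon^{-4})$ steps, with a constant independent of $d$. If Assumption 4 also holds, the number of per-example evaluations has leading term
$$O\Big(\big(1+\alpha_1\textstyle\sum_ku_k^2\big)L\sigma^2\Delta\,\nu^{-2}\epsilon^{-4}\Big).$$

**Theorem 6 (Informal).** For every $\chi\in(1,\infty)$ and $\lambda\in(\lambda^*,1)$, some logistic regression with one feature and an intercept has obliqueness $\chi$, satisfies both assumptions, and has the following property. For each batch size and each starting point other than the minimizer, there is $c>0$ such that $\Gamma_T\ge c$ for all $\eta$, $\mu$ and $T$.

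**Remark 7.** For exponential weights, $\sum u_k^2=(1-\lambda)/(1+\lambda)$. Theorem 5 therefore gives a rate of the form proved in [1], with a momentum that does not depend on $\epsilon$. In Theorem 6 the objective is strictly convex, and its minimizer is the only zero of $V_\lambda$. The algorithm fails because this zero is repelling.

One might hope that another loss would tolerate more momentum than the logistic loss. Almost none does. A LINEX loss [18] has the form $\frac{A}{b^2}(e^{b(o-t_y)}-b(o-t_y))+c_y$, where $A>0$ and $b\neq0$ are fixed and $t_y,c_y$ depend on the label $y$.

**Theorem 8 (Informal).** Fix $\chi<\infty$ and a smooth, strictly convex loss. If it is quadratic with a label-independent Hessian, or if $m=1$ and it is a LINEX loss, then nondegenerate local minimizers are stable under $\dot x=-V_\lambda(x)$ for all $\lambda<1$. For every other loss, the worst-case threshold for stability is exactly $2/(1+\chi)$.

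### 3.4 Centered PseuZO algorithm

By (3), the history is an estimator of $\bar J^\top\bar e$. Since
$$\nabla\mathcal F=\mathbb E[(J-\bar J)^\top(e-\bar e)]+\bar J^\top\bar e,$$
we can use it for exactly that term and estimate the covariance term within the current batch.

**Algorithm 1: Centered PseuZO.**
**Require:** batch size $n\ge2$, window length $W$, step size $\eta$, radius $\mu$, initial point $x_0$.
For $t=0,\dots,T-1$:

1. Compute $\Delta o_{t,i}$ and $e_{t,i}$ as in Section 3.1, together with their batch means $\widehat{\Delta o}_t$ and $\hat e_t$.
2. Set
$$G_t=\frac{\xi_t}{n-1}\sum_{i=1}^n\langle\Delta o_{t,i},e_{t,i}-\hat e_t\rangle+\frac1W\sum_{k=1}^{\min(t,W)}\xi_{t-k}\langle\widehat{\Delta o}_{t-k},\hat e_t\rangle.$$
3. Set $x_{t+1}=x_t-\eta G_t$. Put $\widehat{\Delta o}_t$ and the seed of $\xi_t$ in the window.

**Theorem 9 (Informal).** Under Assumption 3, Algorithm 1 finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps for every $W$, even if $\chi=\infty$. If Assumption 4 also holds and $W\ge\alpha_1$, the number of per-example evaluations has leading term
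$$O\big((\alpha_1\sigma_c^2+\sigma^2)L\Delta\,\epsilon^{-4}\big).$$

**Remark 10.** Expanding the product in the definition of $\sigma_c$ gives $\sigma_c^2\le8\sigma^2$. The leading term is thus never worse in order than $\alpha_1L\sigma^2\Delta\epsilon^{-4}$, and it is smaller by a factor of order $\alpha_1$ when $\sigma_c^2\le\sigma^2/\alpha_1$. Each step still uses two forward passes. The window holds $Wm$ output values in place of $Wnm$, which removes the dependence of the window on batch size that [1] lists as a limitation.

## 4 Examples

### 4.1 Models with an output bias

Let $x=(x',b)$ and $h=f(x';z)+cb$, with $b\in\mathbb R^m$ and a fixed scale $c>0$. Put $s=\sup_{x'}\|\mathbb E\,\partial_{x'}f\|_{\rm op}$. The matrix $\Pi=\bar J^\top[\,0\ \ I/c\,]$ satisfies the equation in Definition 1, so
$$\chi\le\sqrt{1+s^2/c^2}.$$
Also $\bar e=\nabla_b\mathcal F/c$, which gives Assumption 4. The condition $\lambda<\lambda^*$ holds whenever $\lambda s<2c\sqrt{1-\lambda}$. If $s$ is finite, scaling up the bias therefore makes any given momentum admissible, at the price of more curvature along $b$.

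For a linear model with one nonconstant feature of mean $s$ and an ordinary intercept, $\chi=\sqrt{1+s^2}$ exactly. The critical momentum is $1$ for $s=0$, about $0.83$ for $s=1$, and about $0.18$ for $s=10$.

### 4.2 Kernel models with isotropic inputs

Take a scalar linear model on $N_0$ i.i.d. uniform inputs from a sphere. Suppose its feature Gram matrix comes from a positive semidefinite dot-product kernel $k$ with mean $k_0>0$. Constants are eigenfunctions of $k$, so $k_1=k-k_0$ is positive semidefinite with mean zero.

Up to an isometry of the features, this is the model of Section 4.1 with $c^2=k_0$ and $s^2=N_0^{-2}\sum_{i,j}k_1(z_i,z_j)$. Since $1-\lambda^*\le(\chi^2-1)/4$,
$$\mathbb E[1-\lambda^*]\le\frac{k_1(z,z)}{4k_0N_0}.$$
Almost the whole range of momenta is admissible here, however badly conditioned the Gram matrix is.

## 5 Conclusion

For models of obliqueness $\chi$, averaging Jacobians across minibatches acts as a nonsymmetric preconditioner, and its critical momentum is $2/(1+\chi)$. Only quadratic and LINEX losses are exempt, and centering removes the threshold.

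The threshold is a worst-case statement for a given $\chi$, so a particular problem may tolerate more momentum. We do not treat the boundary case $\lambda=\lambda^*$, and we have not optimized the lower-order terms. Our results are theoretical: we have not measured $\chi$ or $\sigma_c$ in language models.

## A Proof of Lemma 2

Suppose $\chi(x)<\infty$. Any solution of $\Pi J^\top=\bar J^\top$ satisfies $\Pi\,\mathbb E[J^\top e]=\bar J^\top\bar e$, which gives (4).

The equation determines $\Pi$ on $U=\operatorname{range}\mathbb E[J^\top J]$, and $\Pi U\subseteq\operatorname{range}\bar J^\top$. Choose the solution that vanishes on $U^\perp$, which has the least norm. Taking expectations in the equation gives $\Pi\bar J^\top=\bar J^\top$. Hence $\Pi$ is the identity on its range, so $\Pi^2=\Pi$.

If $\Pi$ is neither $0$ nor $I$, decompose $\mathbb R^d$ into its range and the orthogonal complement. Then $\Pi=\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$ and $\|\Pi\|^2=1+\|X\|^2$. For $v=(v_1,v_2)$,
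$$\langle v,\Pi v\rangle\ge\|v_1\|^2-\|X\|\|v_1\|\|v_2\|\ge\frac{1-\sqrt{1+\|X\|^2}}2\|v\|^2\ge\frac{1-\chi(x)}2\|v\|^2.$$
The final bound also holds for $\Pi\in\{0,I\}$. This proves the first inequality in (5). The second follows from $((1-\lambda)I+\lambda\Pi)^{-1}=(I-\lambda\Pi)/(1-\lambda)$.

Suppose $\chi(x)=\infty$. Then, for some $v$, the constant function $z\mapsto\bar Jv$ lies outside the subspace $\{J(x;\cdot)v':v'\in\mathbb R^d\}$ of $L^2$. Let $e\ne0$ be its component orthogonal to that subspace, and use the squared loss with targets $h(x;z)-e(z)$. Then $\mathbb E[J^\top e]=0$, whereas $\langle v,V_\lambda\rangle=\lambda\,\mathbb E\|e\|^2>0$. ∎

## B Formal statement and proof of Theorems 5 and 9

**Theorem 11.** Let Assumption 3 hold, and consider either of the following:

- PseuZO with $\lambda<\lambda^*$. Put $\nu=1-\lambda/\lambda^*$ and $N=(\alpha_1\sum u_k^2+3)\sigma^2/n$.
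- Algorithm 1. Put $\nu=1$ and $N=[(\alpha_1+3)\sigma_c^2+(\alpha_1/W+3)\sigma^2]/n$.

For all $\eta,\mu>0$ and $T\ge1$,
$$\Gamma_T\le\frac{2\Delta}{\nu\eta T}+\frac{\eta LN}{\nu}+\frac C{\nu T}+\frac{C(\eta+\mu)^2}{\nu^2}+\frac{C\eta}\nu.\tag{6}$$
Here $C$ depends only on $K$, $L$, $\alpha_1$ and either $\sum k^2u_k$ or $W$. Under Assumption 4, the last term can be omitted.

Under Assumption 4, take $\epsilon\le1$ and $\eta=\mu=\nu\min\{\epsilon^2/(4LN),\epsilon/(4\sqrt C)\}$. Then $\Gamma_T\le\epsilon^2$ once
$$T\ge\frac{32LN\Delta}{\nu^2\epsilon^4}+\frac{C'(1+\Delta)}{\nu^2\epsilon^3},$$
where $C'$ has the same dependencies as $C$. Without Assumption 4, the same conclusion holds with $LN+C$ in place of $LN$. A run uses $2nT$ per-example evaluations, so Theorems 5 and 9 follow.

*Proof.* **A common form.** Both updates can be written as
$$G_t=\sum_{k\le t}w_k\,a_{t,k}\,\xi_{t-k},\qquad a_{t,k}=\sum_{i,i'}c^k_{ii'}\langle\Delta o_{t-k,i},e_{t,i'}\rangle.$$
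For PseuZO, $w_k=u_k$ and $c^k_{ii'}=\delta_{ii'}/n$. For Algorithm 1, $w_0=1$ and $c^0_{ii'}=(\delta_{ii'}-1/n)/(n-1)$, while $w_k=\mathbf 1_{k\le W}/W$ and $c^k_{ii'}=1/n^2$ for $k\ge1$. In both cases $w_k\le1$, $\sum w_k\le2$ and $\sum_{i,i'}|c^k_{ii'}|\le2$.

For a fixed point $x$, define
$$v_{t,k}(x)=\sum_{i,i'}c^k_{ii'}J(x;z_{t-k,i})^\top e(x;z_{t,i'}).$$
Its mean $\bar v_k(x)$ equals $\bar J^\top\bar e$ for $k\ge1$. For $k=0$, it equals $\nabla\mathcal F$ for PseuZO and $\nabla\mathcal F-\bar J^\top\bar e$ for Algorithm 1. Thus $V=\sum_kw_k\bar v_k$ equals $V_\lambda$ or $\nabla\mathcal F$, respectively. Using Lemma 2 in the first case,
$$\langle\nabla\mathcal F,V\rangle\ge\nu\|\nabla\mathcal F\|^2.\tag{7}$$

We also have $\operatorname{Var}v_{t,k}(x)\le s_k^2$, where $s_k^2=\sigma^2/n$, except that $s_0^2=\sigma_c^2/n$ for Algorithm 1. For PseuZO this follows from independence. For Algorithm 1 and $k\ge1$, the vector is an average of $n$ vectors of the PseuZO type, one for each cyclic shift of the batch. For $k=0$, it is the order-two U-statistic with kernel $\frac12(J-J')^\top(e-e')$. The variance of such a statistic is at most $2/n$ times that of its kernel [19]. With this notation, $N=\sum_k(\alpha_1w_k^2+3w_k)s_k^2$.

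**Preliminary bounds.** Put $X_t=\|\xi_t\|_Q$. Each moment of $X_t$ is bounded in terms of $\operatorname{tr}Q$. Assumption 3 and polarization give
$$\|\Delta o_{t,i}\|\le KX_t,\qquad\|\Delta o_{t,i}-J(x_t;z_{t,i})\xi_t\|\le\tfrac12\mu KX_t^2,\tag{8}$$
and
$$\begin{aligned}\|(J(x;z)-J(y;z))\xi_t\|&\le KX_t\|x-y\|_Q,\\ \|e(x;z)-e(y;z)\|&\le K^2\|x-y\|_Q,\\ |\langle\xi_t,\nabla\mathcal F(x)-\nabla\mathcal F(y)\rangle|&\le X_t\|x-y\|_Q.\end{aligned}\tag{9}$$
Since $\|G_t\|_Q\le2K^2\sum_{k\le t}w_kX_{t-k}^2$, Minkowski's inequality gives
$$\big(\mathbb E\|x_t-x_{t-k}\|_Q^4\big)^{1/4}\le C\eta k.\tag{10}$$
Let $\gamma_t^2=\mathbb E\|\nabla\mathcal F(x_t)\|^2$ and $\beta_t^2=\mathbb E\|\bar e(x_t)\|^2$. Both are at most $C$.

**The first-order term.** Fix $1\le k\le t$ and put $r=t-k$. Averaging over batch $t$ gives
$$\mathbb E\big[a_{t,k}\langle\xi_r,\nabla\mathcal F(x_t)\rangle\big]=\mathbb E\big[\langle\widehat{\Delta o}_r,\bar e(x_t)\rangle\,\langle\xi_r,\nabla\mathcal F(x_t)\rangle\big].$$
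Let $\hat J_r$ be the mean Jacobian of batch $r$ at $x_r$. By (8)–(10), the two factors on the right differ in $L^2$ by at most $C(\mu+\eta k)$ and $C\eta k$, respectively, from
$$\langle\hat J_r\xi_r,\bar e(x_r)\rangle\qquad\text{and}\qquad\langle\xi_r,\nabla\mathcal F(x_r)\rangle.$$
The point $x_r$, the direction $\xi_r$ and batch $r$ are independent. The last two variables therefore have $L^2$ norms at most $C\beta_r$ and $\gamma_r$, and their product has mean $\mathbb E\langle\bar v_k,\nabla\mathcal F\rangle(x_r)$. By Cauchy–Schwarz, the replacement changes the expectation by at most
$$C\big[(\mu+\eta k)\gamma_r+\eta k\beta_r+(\mu+\eta k)\eta k\big].$$
For $k=0$, (8) gives the corresponding statement directly, with error $C\mu\gamma_t$.

Multiply by $w_k$, sum over $k\le t<T$, and reindex by $r$. The missing pairs, those with $r<T\le r+k$, have total weight at most $\sum kw_k\le C$, and $|\langle\bar v_k,\nabla\mathcal F\rangle|\le C$. Hence (7) yields
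$$\sum_{t<T}\mathbb E\langle\nabla\mathcal F(x_t),G_t\rangle\ge\nu\sum_{t<T}\gamma_t^2-C-C\sum_{t<T}\big[(\mu+\eta)\gamma_t+\eta\beta_t+(\mu+\eta)^2\big].\tag{11}$$

**The second-order term.** Expand
$$\|G_t\|_Q^2=\sum_{j,k\le t}w_jw_k\,a_{t,j}a_{t,k}\,\xi_{t-j}^\top Q\xi_{t-k}.$$
In the term $(j,k)$, put $l=\max(j,k)$ and $v_j=v_{t,j}(x_{t-l})$, and define $v_k$ likewise. Replace $a_{t,j}$ by $\langle\xi_{t-j},v_j\rangle$ and $a_{t,k}$ by $\langle\xi_{t-k},v_k\rangle$. By (8)–(10), this changes the expectation by at most $Cw_jw_k(\mu+\eta l)$.

The vectors $v_j,v_k$ are independent of $\xi_{t-j},\xi_{t-k}$. For $j\ne k$, the Gaussian expectation is $v_j^\top Qv_k\le\frac L2(\|v_j\|^2+\|v_k\|^2)$. For $j=k$, it is $v_k^\top((\operatorname{tr}Q)I+2Q)v_k\le(\alpha_1+2)L\|v_k\|^2$. The batches involved are independent of $x_{t-l}$, so
$$\mathbb E\|v_k\|^2\le s_k^2+C(\gamma_{t-l}^2+\beta_{t-l}^2),$$
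and likewise for $v_j$. Summing, and using $\sum_jw_j+w_k\le3$, we get
$$\sum_{t<T}\mathbb E\|G_t\|_Q^2\le TLN+CT(\mu+\eta)+C\sum_{t<T}(\gamma_t^2+\beta_t^2).\tag{12}$$

**Conclusion.** Assumption 3 gives
$$\mathcal F(x_{t+1})\le\mathcal F(x_t)-\eta\langle\nabla\mathcal F(x_t),G_t\rangle+\tfrac12\eta^2\|G_t\|_Q^2.$$
Sum this inequality and insert (11) and (12). Since $\gamma_t^2\le C\gamma_t$ and $\beta_t^2\le C\beta_t$,
$$\nu\Gamma_T\le\frac\Delta{\eta T}+\frac{\eta LN}2+C\Big[\frac1T+(\mu+\eta)\sqrt{\Gamma_T}+(\mu+\eta)^2+\frac\eta T\sum_{t<T}\beta_t\Big].$$
The last term is at most $C\eta$ in general, and at most $C\eta\sqrt{\Gamma_T}$ under Assumption 4. Finally, Young's inequality bounds $C(\mu+\eta)\sqrt{\Gamma_T}$ by $\nu\Gamma_T/2+C^2(\mu+\eta)^2/(2\nu)$. This proves (6). ∎

## C Formal statement and proof of Theorem 6

Let $S(o)=1/(1+e^{-o})$. An example is a pair $(\zeta,y)\in\mathbb R\times\{0,1\}$. We take $\phi=(\zeta,1)^\top$, $h=\langle x,\phi\rangle$ and $g=\log(1+e^o)-yo$.

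**Theorem 12.** Let $s>0$, $\chi=\sqrt{1+s^2}$, $\lambda\in(2/(1+\chi),1)$ and $\zeta_0=-(1-\lambda)^{-1/2}$. Let $\zeta$ have mean $s$, finite moments of all orders, and a bounded density that is continuous and positive at $\zeta_0$. Let
$$\Pr(y=1\mid\zeta)=S(R(\zeta-\zeta_0)),$$
with $R$ sufficiently large. The model has obliqueness $\chi$ and the unique minimizer $x^*=(R,-R\zeta_0)$.

For every $x_0\ne x^*$, every $n\ge1$ and all weights $u$ of momentum $\lambda$, there is $c>0$ such that PseuZO satisfies $\Gamma_T\ge c$ for all $\eta,\mu>0$ and $T\ge1$.

A Gaussian feature is allowed. So is a uniform feature on a wide interval centered at $s$, and then Assumptions 3 and 4 also hold.

*Proof.* **Step 1: the minimizer repels.** The model is well specified, so $\nabla\mathcal F(x^*)=0$. Its Hessian is positive definite everywhere. The equation $\Pi\phi=\bar\phi$ has the unique solution $\Pi=\bar\phi\,(0,1)$, whose norm is $\chi$. Thus
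$$V_\lambda=P\nabla\mathcal F,\qquad P=\begin{pmatrix}1-\lambda&\lambda s\\0&1\end{pmatrix}.$$
Put $p(\zeta)=\phi^\top P\phi=(1-\lambda)\zeta^2+\lambda s\zeta+1$. The hypothesis on $\lambda$ is equivalent to $\lambda s>2\sqrt{1-\lambda}$, so
$$p(\zeta_0)=2-\frac{\lambda s}{\sqrt{1-\lambda}}<0.\tag{13}$$
Let $H=\nabla^2\mathcal F(x^*)$, and let $f$ be the density of $\zeta$. By dominated convergence, as $R\to\infty$,
$$R\operatorname{tr}(PH)=\int S'(\tau)\,(pf)(\zeta_0+\tau/R)\,d\tau\longrightarrow p(\zeta_0)f(\zeta_0)<0.$$
Fix $R$ with $\operatorname{tr}(PH)<0$. Since $\det(PH)>0$, both eigenvalues of $M=PH$ have negative real part. By Lyapunov's theorem, there is $\Lambda\succ0$ with $M^\top\Lambda+\Lambda M=-I$.

Translate coordinates so that $x^*=0$. Put $q(x)=x^\top\Lambda x$ and $\rho(x)=\min(\|x\|,1)$. From now on, positive constants $c,C$ may depend on the problem, $x_0$, $n$ and $u$, but not on $\eta$ or $T$. The iterates do not depend on $\mu$, because $h$ is linear.

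The function $\mathcal F$ is convex, and strongly convex on the unit ball, so $\|\nabla\mathcal F\|\ge c\rho$. By Jensen's inequality, it suffices to prove
$$\bar\rho:=\frac1T\sum_{t<T}\mathbb E\rho(x_t)\ge c.$$

**Step 2: the size of an update.** Since $|e|\le1$,
$$\|G_t\|\le\sum_{k\le t}u_kY_{t-k},\qquad Y_r=\|\xi_r\|^2\,\frac1n\sum_i\|\phi_{r,i}\|.$$
The $Y_r$ are i.i.d. with finite moments, and $Y_r$ is independent of $x_r$. Hence
$$\mathbb E\|G_t\|^3\le C,\qquad\mathbb E\|x_t-x_{t-k}\|^2\le C\eta^2k^2.\tag{14}$$
We also claim that
$$\Pr(\|G_t\|\ge c)\ge c.\tag{15}$$
Condition on the past and on all of batch $t$ except its first label. The two values of that label give values of $\hat e_t$ that differ by $1/n$. Therefore $|\hat e_t|\ge1/(2n)$ with probability at least $\mathbb E\min_y\Pr(y\mid\zeta)>0$.

On this event, $v=\frac1n\sum_ie_{t,i}\phi_{t,i}$ has norm at least $1/(2n)$, since its second coordinate is $\hat e_t$. Given the past and the batch, the component of $G_t$ along $v$ equals $u_0\|v\|Z^2$ plus a constant, with $Z$ standard normal. Every sufficiently short interval contains $Z^2$ with probability at most $1/2$. This proves (15).

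**Step 3: small steps and long horizons.** Let $\delta=D\eta\le1$, where $D\ge1$ will be chosen below. Until then, constants are independent of $D$. Define
$$\psi=\log(\delta+q)-\log(1+q)\le0,\qquad\theta=\frac q{\delta+q}.$$
Differentiation gives $\|\nabla^j\psi\|\le C(\delta+q)^{-j/2}$ for $j=1,2,3$, and $\|\nabla\theta\|\le C\delta^{-1/2}$. We show that $\mathbb E\psi(x_t)$ would grow without bound if $\bar\rho$ stayed small.

The first and second derivatives of $V_\lambda$ are bounded, so $\|V_\lambda(x)-Mx\|\le C\|x\|\rho(x)$. Moreover, $-2x^\top\Lambda Mx=\|x\|^2$ and $|\langle\nabla\log(1+q),V_\lambda\rangle|\le C\rho$. Consequently,
$$-\langle\nabla\psi,V_\lambda\rangle\ge c_1\theta-C\rho\tag{16}$$
for some $c_1>0$.

Put $b_r=\xi_r\xi_r^\top\hat\phi_r$, which is independent of $x_r$ and has mean $\bar\phi$. The conditional mean of $G_t$ given the past is
$$u_0\nabla\mathcal F(x_t)+\bar e(x_t)\sum_{1\le k\le t}u_kb_{t-k}.$$
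The function $\bar e=\partial_2\mathcal F$ is Lipschitz and vanishes at $0$. Hence the field $\bar e\nabla\psi$ is bounded by $C$ and is $C\delta^{-1/2}$-Lipschitz. By (14),
$$\mathbb E\langle(\bar e\nabla\psi)(x_t),b_{t-k}\rangle=\mathbb E\langle(\bar e\nabla\psi)(x_{t-k}),\bar\phi\rangle+O(k\sqrt\eta).$$
Let $\bar\theta=\frac1T\sum_{t<T}\mathbb E\theta(x_t)$. Reindexing as in (11) and using (16), we obtain
$$-\frac1T\sum_{t<T}\mathbb E\langle\nabla\psi(x_t),G_t\rangle\ge c_1\bar\theta-C\bar\rho-C\sqrt\eta-\frac CT.\tag{17}$$

For the second-order term, Cauchy–Schwarz gives
$$\tfrac12G^\top\nabla^2\log(\delta+q)\,G=\frac{q(G)}{\delta+q}-\frac{2(x^\top\Lambda G)^2}{(\delta+q)^2}\ge\frac{q(G)}\delta(1-\theta)(1-2\theta)\ge\frac{q(G)}\delta(1-3\theta).$$
By (15), $\mathbb Eq(G_t)\ge c_2>0$. By Jensen's inequality, (14) and the Lipschitz bound on $\theta$,
$$\mathbb E[q(G_t)\theta(x_t)]\le C\sum_{k\le t}u_k\,\mathbb E[Y_{t-k}^2\theta(x_t)]\le C\sum_{k\le t}u_k\big(\mathbb E\theta(x_{t-k})+k\sqrt\eta\big).$$
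In the Taylor expansion of $\psi(x_{t+1})-\psi(x_t)$, the Hessian of $\log(1+q)$ contributes $O(\eta^2)$ in expectation. The third-order remainder contributes $O(\eta^3\delta^{-3/2})=O(\eta^{3/2})$. Sum the expansion over $t<T$, divide by $\eta T$, and use (17):
$$\frac{\mathbb E\psi(x_T)-\psi(x_0)}{\eta T}\ge\Big(c_1-\frac CD\Big)\bar\theta+\frac{c_2}D-C\bar\rho-C\sqrt\eta-\frac CT.$$
The numerator on the left is at most $\log(1+1/q(x_0))$. Choose $D$ so that $c_1\ge C/D$. Then
$$C\bar\rho\ge\frac{c_2}D-C\sqrt\eta-\frac C{\eta T}.$$
Hence there are $\eta_0\in(0,1/D]$ and $\tau_0>0$ such that $\bar\rho\ge c$ whenever $\eta\le\eta_0$ and $\eta T\ge\tau_0$.

**Step 4: the remaining cases.** Suppose $\eta T\le\tau_0$. By (14), there is $c_3>0$ such that $\mathbb E\rho(x_t)\ge\rho(x_0)/2$ for $0\le t\le c_3/\eta$. These times make up at least a fraction $\min(1,c_3/\tau_0)$ of the run, so $\bar\rho\ge c$.

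Suppose $\eta\ge\eta_0$. We have $\rho(x_t)+\rho(x_{t+1})\ge\min(\eta_0\|G_t\|,1)$, so (15) gives $\bar\rho\ge c$ for $T\ge2$. For $T=1$, $\bar\rho=\rho(x_0)>0$. ∎

## D Formal statement and proof of Theorem 8

Consider a family of smooth losses $g(\cdot;y)$ on $\mathbb R^m$ with $\nabla^2g\succ0$. Assume that for each $a\ne0$, the quantity $\langle a,\nabla g(o;y)\rangle$ takes both signs as $(o,y)$ varies. Cross-entropy with one logit fixed at zero is an example. Call the family *exceptional* if $\nabla^2g$ is constant in $(o,y)$, or if $m=1$ and it is a LINEX loss.

A *problem* consists of a finitely supported data distribution and a smooth model of obliqueness at most $\chi$. A *nondegenerate minimizer* is a point with $\nabla\mathcal F=0$ and $\nabla^2\mathcal F\succ0$. It is *stable* if all eigenvalues of the derivative $DV_\lambda$ there have positive real part, and *repelling* if all have negative real part.

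**Theorem 13.** Let $1\le\chi<\infty$ and $0\le\lambda<1$.

1. If $\lambda<2/(1+\chi)$, or if the loss is exceptional, then every nondegenerate minimizer of every problem is stable.
2. If $\lambda>2/(1+\chi)$ and the loss is not exceptional, then some problem with two parameters has a repelling nondegenerate minimizer.

*Proof.* **Part 1.** At a nondegenerate minimizer, (4) gives $V_\lambda=0$. Put $H=\nabla^2\mathcal F$ and $M_\lambda=DV_\lambda$ there. If $\lambda<2/(1+\chi)$, linearizing the first inequality in (5) gives $HM_\lambda+M_\lambda^\top H\succ0$, which implies stability.

For an exceptional loss and $\lambda>0$, we show that $V_\lambda$ is a positive multiple of a gradient. If $\nabla^2g=A$ is constant, then $D\bar e=A\bar J$, so
$$V_\lambda=\nabla\Big[(1-\lambda)\mathcal F+\frac\lambda2\bar e^\top A^{-1}\bar e\Big].$$
For a LINEX loss, $g''=A+bg'$, and hence $\nabla\bar e=A\bar J^\top+b\nabla\mathcal F$. With $\kappa=b\lambda/(1-\lambda)$, differentiation verifies
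$$V_\lambda=\exp(-\kappa\bar h)\,\nabla\Big[\frac{1-\lambda}b\exp(\kappa\bar h)\Big(\bar e-\frac A\kappa\Big)\Big].$$
In both cases $M_\lambda$ is symmetric, because $V_\lambda$ vanishes at the point. By the second inequality in (5), $M_\lambda$ is nonsingular for every $\lambda\in[0,1)$. It is continuous in $\lambda$, and $M_0=H\succ0$. Therefore $M_\lambda\succ0$ throughout.

**Part 2.** For a vector $a$, consider the following linear system in the unknowns $(v,\beta)\in\mathbb R^m\times\mathbb R$:
$$\nabla^2g(o;y)\,a=v+\beta\,\nabla g(o;y)\qquad\text{for all }(o,y).\tag{18}$$
We first show that (18) is inconsistent for some $a$. Otherwise, applying it to the coordinate vectors gives $\nabla^2g=A+\nabla g\,b^\top$ for a fixed matrix $A$ and vector $b$.

If $m\ge2$, then $wb^\top$ is symmetric for every difference $w$ of two gradients. These differences fill a neighborhood of $0$, because $\nabla^2g\succ0$. Hence $b=0$, and the Hessian is constant. If $m=1$ and $b\ne0$, then $A>0$, because $g''>0$ and $g'$ takes both signs. Solving $g''=A+bg'$ then gives a LINEX loss. In every case the loss is exceptional, a contradiction.

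Fix $a\neq0$ for which (18) is inconsistent. There are finitely many unknowns, so it is already inconsistent on finitely many pairs $(o_i,y_i)$. Write $e_i$ and $\Omega_i$ for the gradient and Hessian of $g$ at these pairs. Add two pairs at which $\langle a,e_i\rangle$ has opposite signs, and give all pairs positive probabilities such that $\mathbb E\langle a,e_i\rangle=0$.

In the resulting $L^2$ space, $(\Omega_ia)_i$ lies outside the span of the constant vectors and $(e_i)_i$. Its component $(\omega_i)_i$ orthogonal to that span satisfies
$$\mathbb E\,\omega_i=0,\qquad\mathbb E\langle e_i,\omega_i\rangle=0,\qquad\mathbb E\langle\Omega_ia,\omega_i\rangle>0.$$
Put $s=\sqrt{\chi^2-1}$, and define
$$h(x;i)=o_i+(sx_1+x_2)\,a+\tau_1x_1\,\omega_i+\tau_2(1-\cos x_1)\langle a,e_i\rangle\,a.$$
At every $x$, we have $\bar J=a\,(s,1)$ and $\partial_2h=a$. Thus $\Pi=(s,1)^\top(0,1)$ satisfies the equation in Definition 1. The obliqueness is at most $\chi$, and $V_\lambda=P\nabla\mathcal F$ with $P$ as in Appendix C.

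At the origin, $\nabla\mathcal F=0$, and the Hessian has entries
$$\begin{aligned}H_{22}&=\mathbb E\,a^\top\Omega_ia>0,\\ H_{12}&=sH_{22}+\tau_1\,\mathbb E\langle\Omega_ia,\omega_i\rangle,\\ H_{11}&=\mathbb E\,(sa+\tau_1\omega_i)^\top\Omega_i(sa+\tau_1\omega_i)+\tau_2\,\mathbb E\langle a,e_i\rangle^2.\end{aligned}$$
With $\zeta_0$ and $p$ as in Appendix C, choose $\tau_1$ so that $H_{12}=\zeta_0H_{22}$. Then choose $\tau_2$ so that $H_{11}=(\zeta_0^2+\delta)H_{22}$, where $\delta>0$. This makes $H$ positive definite, so $\det(PH)>0$. By (13), for small $\delta$,
$$\operatorname{tr}(PH)=H_{22}\big[p(\zeta_0)+(1-\lambda)\delta\big]<0.$$
Both eigenvalues of $DV_\lambda(0)=PH$ therefore have negative real part. ∎
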